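\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\congest}{\textsf{CONGEST}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\newcommand{\poly}{\mathrm{poly}}

\title{Graph Exponentiation with Optimal Memory\\ on Graphs of Polynomial Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph exponentiation lets every node learn its radius-$T$ ball in $O(\log T)$ rounds of low-space Massively Parallel Computation (\mpc). Since it stores each ball separately, it needs far more than linear global memory. We ask whether the balls can be gathered in linear memory if nodes share them, and we answer this for every graph class closed under subgraphs.

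Suppose that all $T$-balls have at most $n^\gamma$ nodes, for a small constant $\gamma$. If the class has polynomial expansion, as forests, planar graphs and fixed-dimensional meshes do, the balls can be gathered in $O(\log T+\log\log\Delta)$ rounds with $O(n)$ words, where $\Delta$ is the maximum degree. The algorithm is randomized, and it is deterministic if the class excludes a minor. In every other class, some graphs of maximum degree three need $n^{1+\Omega(1)}$ words just to store the balls.

It follows that, on constant-degree graphs of polynomial expansion, $O(\log T)$ rounds and linear memory suffice to simulate any \local algorithm with $T=o(\log n)$ rounds and any \congest algorithm with $T=O(\log n)$ rounds, provided that inputs and outputs take $O(1)$ words per node.
\end{abstract}

\section{Introduction}

Many fast graph algorithms in the Massively Parallel Computation (\mpc) model \cite{KSV} come from distributed algorithms. The output of a node in a $T$-round \local algorithm depends only on its \emph{$T$-ball}, the set of nodes within distance $T$. Graph exponentiation \cite{LW,Onak} gathers all these balls in $O(\log T)$ rounds by repeatedly doubling the radius. Its memory use is at least the sum of the ball sizes, which can exceed the input size by a factor exponential in $T$.

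Balliu, Brandt, Fischer, Latypov, Maus, Olivetti, and Uitto \cite{BBF} showed that locally checkable labelings (\lcl{}s) on forests admit the same exponential speedup with \emph{linear} global memory. They took the view that this memory bound rules out collecting neighborhoods, and they designed a separate algorithm for each complexity regime.

However, a simulation does not need a private copy of each ball. It only needs each ball to be on some machine, and one machine can serve many overlapping balls. We say that the $T$-balls are \emph{gathered} if each of them is stored on a single machine, together with the adjacency lists of its nodes. On which graphs can the balls be gathered quickly with linear memory? The answer is a gap theorem.

\begin{framed}\centering
In a subgraph-closed class of constant-degree graphs, either all sufficiently small $T$-balls can be gathered in $O(\log T)$ rounds with $O(n)$ words, or storing them can require $n^{1+\Omega(1)}$ words. The first case holds exactly for the classes of polynomial expansion.
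\end{framed}

\subparagraph{Why polynomial expansion?}
A subgraph-closed class has polynomial expansion if and only if its $n$-node graphs have balanced separators of size $O(n^{1-\varepsilon})$, for some fixed $\varepsilon>0$ \cite{DN}. Examples are all classes that exclude a minor, subgraphs of grids of fixed dimension, and intersection graphs of balls of bounded ply in fixed dimension \cite{HQ}. These graphs have $O(n)$ edges, so, as on forests, sparsification frees no memory. Their balls can still grow exponentially.

\subparagraph{The \mpc Model.}
Each machine has $O(n^\delta)$ words of $O(\log n)$ bits, where $\delta\in(0,1)$ is any constant. In one round, a machine computes locally and exchanges $O(n^\delta)$ words with other machines. The \emph{global memory} is the total memory of all machines. The input is an arbitrarily distributed list of nodes and edges, with one-word identifiers and no embedding or decomposition. Local computation is free, and the workspace of a simulated algorithm is not charged.

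\subsection{Our Contributions}

The main result removes the memory overhead of exponentiation.

\begin{theorem}\label{thm:main}
For every class $\cG$ of polynomial expansion and every $\delta$, there is a $\gamma>0$ with the following property. Let $G\in\cG$ have $n$ nodes and maximum degree $\Delta$, and suppose that all its $T$-balls have at most $n^\gamma$ nodes. Then the $T$-balls can be gathered in $O(\log T+\log\log\Delta)$ rounds of low-space \mpc with $O(n)$ words of global memory, with high probability. If $\cG$ excludes a fixed minor, the algorithm is deterministic.
\end{theorem}

The constants do not depend on $T$ or $\Delta$. The assumption on the class cannot be weakened.

\begin{theorem}\label{thm:lower}
Let $\cG$ be a subgraph-closed class that does not have polynomial expansion, and let $\gamma,\delta\in(0,1)$. There are $\beta>0$ and infinitely many graphs in $\cG$ of maximum degree three, each with a radius $T$, such that the following holds. All $T$-balls have at most $n^\gamma$ nodes. Yet if each $T$-ball is contained in a member of a family of sets of at most $n^\delta$ nodes, then the family has total size at least $n^{1+\beta}$.
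\end{theorem}

Theorem~\ref{thm:main} yields simulations that know nothing about the problem being solved. In both, inputs and outputs take $O(1)$ words per node. Random bits count as input unless they come from shared randomness.

\begin{corollary}\label{cor:local}
Under the assumptions of Theorem~\ref{thm:main}, every $T$-round \local algorithm can be simulated within the bounds of that theorem.
\end{corollary}

For constant degree, this covers $T\le\varepsilon\log n$ with a small constant $\varepsilon$. When messages are short, the constant can be arbitrary, even though the balls may then contain the whole graph.

\begin{corollary}\label{cor:congest}
On constant-degree graphs from a class of polynomial expansion, every \congest algorithm with $T=O(\log n)$ rounds can be simulated in $O(\log T)$ rounds of low-space \mpc with $O(n)$ words, with high probability. The simulation is deterministic if the class excludes a fixed minor.
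\end{corollary}

\subparagraph{Additional observations.}
On trees, \lcl{}s have the same complexity in \local and \congest \cite{BCM}. Corollary~\ref{cor:congest} therefore gives one common proof of the speedups of \cite{BBF} on trees for all complexities up to $\Theta(\log n)$. It does not cover their polynomial regime.

Under the 1 vs.\ 2 cycles conjecture, the term $\log T$ cannot be replaced by $o(\log T)$. Indeed, take $T=n^{\Omega(1)}$ and sample the nodes of the cycles at rate $\Theta(\log n)/T$. Gathering links consecutive samples, and $O(1)$ repetitions shrink the cycles onto one machine.

\subparagraph{Open Questions.}
We do not know whether the term $\log\log\Delta$ is needed, whether $\gamma$ can be close to $\delta$, or whether all classes of polynomial expansion admit a deterministic algorithm. Theorem~\ref{thm:lower} concerns storing balls explicitly. It does not exclude other ways of solving particular problems.

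\subparagraph{Component-stability.}
Our deterministic simulations choose seeds globally, but they return exactly the output of the simulated algorithm. They are thus component-stable in the sense of \cite{CDP21}, by the observation that \cite{BBF} make for connected components.

\subsection{Challenges \& Key Techniques}

We partition the nodes into clusters and store the $T$-neighborhood of each cluster, its \emph{bag}. That small bags of linear total size \emph{exist} follows easily from separator-based divisions \cite{Fre}. The difficulty is to find them quickly, without ever holding the balls separately.

\subparagraph{Clustering beyond the view.}
Bags of radius $r$ allow a breadth-first search to depth $O(r)$ in $O(1)$ rounds, with $O(1)$ words per node. The bags of radius $2r$ must be chosen by such searches alone. We sample centers at all rates $2^{-j}$, and each node joins the closest center of the rarest kind that it can reach. A ball may have size $2^{\Theta(r)}$, but on average it meets a number of clusters that is only polynomial in $r$ and in the logarithm of the ball sizes. Random shifts then reduce this overlap to an arbitrarily small power.

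\subparagraph{Moving the data.}
Building new bags from old ones costs the \emph{product} of the old and new overlaps at each node. Two bounds on averages do not bound this product. We therefore weight each node by its old overlap when we choose the new clusters.

\subparagraph{Paying for the overlap.}
A recursive call with a much smaller radius lets us contract the graph by a small polynomial factor, which pays for the remaining overlap. Contraction can make balls larger, so each phase also deletes separators inside the bags. Only few nodes are close to a deleted node, and they can afford private balls.

\subsection{Further Related Work}

On forests, linear memory suffices for connectivity and all \lcl{}s in time logarithmic in the diameter \cite{BLM}, and for $3$-coloring in $O(\log\log n)$ rounds \cite{GLM}. The \emph{balanced exponentiation} in these works is the closest earlier tool. It lets nodes of small subtrees explore all directions but one, and it is specific to forests. Chang and Zheng \cite{CZ} compute divisions of planar graphs in $O(1)$ rounds, but they require a drawing as input. Contracting the input to gain memory is a standard idea \cite{ASS,BLM}.

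Neighborhood covers are due to Awerbuch and Peleg \cite{AP}, and Leiserson, Rao, and Toledo \cite{LRT} used them to simulate local iterations in external memory. A recent preprint \cite{SCN} shows that classes of polynomial expansion have covers of linear radius and polynomial overlap. We need a cover whose average overlap is constant, and we must compute it in the memory that it occupies.

Several of our ingredients are borrowed. Sampling centers at several rates is in the spirit of Thorup and Zwick \cite{TZ}. The proof of Lemma~\ref{lem:voronoi} adapts the sampling argument of Har-Peled and Quanrud \cite{HQ} for shallow packings. Lemma~\ref{lem:shift} is a truncated form of exponential-shift clustering \cite{MPX,MPVX}, which Tung and Ueltzen \cite{TU} also use to bound the total size of bags. Section~\ref{sec:lower} refines an embedding of expanders from \cite{DN}.

\subsection{Outline}

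Section~\ref{sec:prelim} introduces covers, and Section~\ref{sec:cluster} analyzes the clustering procedure. The randomized and deterministic parts of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:rand} and~\ref{sec:det}. Section~\ref{sec:sim} derives the corollaries, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Definitions and Notation}\label{sec:prelim}

We write $N^r(X)$ for the set of nodes within distance $r$ of $X$. A weight function is extended to sets by summation. We set $w(v)=1+\deg(v)$, and we call $\vol(X)=w(X)$ the \emph{volume} of $X$. Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least $1$.

\subsection{Shallow Minors and Separators}

A \emph{depth-$r$ minor} of $G$ is a simple graph obtained from a subgraph of $G$ by contracting disjoint connected \emph{branch sets} of radius at most $r$. Let $\nabla_r(G)$ be the largest ratio of edges to nodes in such a minor. A class has \emph{polynomial expansion} if there is an integer $p\ge1$ such that $\nabla_r(G)\le(r+2)^p$ for all $r\ge 0$ and all $G$ in the class. We fix $p$ and set $\zeta=1/(2p+3)$.

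\begin{theorem}[Plotkin, Rao, and Smith \cite{PRS}]\label{thm:prs}
For all positive integers $l$ and $h$, a graph with $x$ nodes has $K_h$ as a minor of depth $l\log x$, or it has a set of $O(x/l+lh^2\log x)$ nodes whose removal leaves components with at most $2x/3$ nodes.
\end{theorem}

\begin{lemma}\label{lem:sep}
Let $\kappa,K\ge1$, and suppose that $\nabla_r(H)\le(\kappa(r+2))^p$ for all $r$. One can delete an $O(\kappa^{2p}K^{-\zeta})$ fraction of the nodes of $H$ so that all components have at most $K$ nodes.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:prs} to a component with $x>K$ nodes. Take $l=\lceil x^\zeta\rceil$, and take $h=O((\kappa l\log x)^p)$ so large that $K_h$ is too dense to be a minor of depth $l\log x$. The separator has $O(\kappa^{2p}x^{1-\zeta})$ nodes. Delete it, charge $O(\kappa^{2p}x^{-\zeta})$ to each node of the component, and recurse. The charges to any one node are bounded by a geometric series of sum $O(\kappa^{2p}K^{-\zeta})$.
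\end{proof}

\subsection{Covers}

A \emph{labeling} $f$ gives each node a one-word label. The \emph{cluster} of a label $z$ is $f^{-1}(z)$, and it need not be connected. The \emph{$r$-cover} of $f$ consists of the \emph{bags} $N^r(f^{-1}(z))$. The number of bags that contain a node $u$ is
\[
\lambda^f_r(u)=|f(N^r(u))|.
\]
The \emph{size} of the cover is $\sum_u w(u)\lambda_r^f(u)$, and its \emph{width} is the largest volume of a bag. A cover is \emph{stored} if each bag is on one machine, with its adjacency lists and with its cluster marked. The \emph{home bag} of $v$ is the bag of its cluster. It contains $N^r(v)$, so storing a $T$-cover gathers the $T$-balls. If nodes are deleted, the bags shrink locally to a cover of the remaining graph.

Sorting and prefix sums take $O(1)$ rounds and linear memory \cite{GSZ}. We use them to contract sets, to pack bags onto machines, and to send data from a node to all its copies. Before a step enlarges a bag or attaches lists to it, we compute the space needed and repack. All widths will be at most $n^{\delta/10}$.

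\begin{lemma}\label{lem:prim}
Suppose that the $r$-cover of a labeling $f_0$ is stored and has size $\sigma$. Let $f$ be another labeling. The following tasks take $O(1)$ deterministic rounds.
\begin{enumerate}
\item[(a)] \emph{Flooding.} Each node $s$ holds an $O(1)$-word message $m(s)$. Pairs of a message and a distance are totally ordered. The order prefers the smaller distance for equal messages, and comparisons are unchanged when both distances grow by the same amount. For $R=O(r)$, every $v$ learns the best pair $(m(s),\dist(v,s))$ with $s\in N^R(v)$. The memory is $O(\sigma)$.
\item[(b)] For $r'\le r$, every $u$ learns $f(N^{r'}(u))$, and the $r'$-cover of $f$ is stored. The memory is $O(\sigma+\sigma')$, where $\sigma'$ is the size of the new cover.
\item[(c)] The $2r$-cover of $f$ is stored. The memory is $O\big(\sigma+\sigma'+\sum_u\lambda_r^{f_0}(u)\lambda_r^f(u)\big)$, where $\sigma'$ is the size of the new cover.
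\end{enumerate}
For $r=1$, tasks (a) and (b) need no cover, and $\sigma$ is the volume of the graph.
\end{lemma}
\begin{proof}
For (a), suppose that the best pairs are known for radius $R'$, and send each to all copies of its node. Let $r'\le r$. In its home bag, $v$ adds $\dist(v,x)$ to the pair of each $x\in N^{r'}(v)$ and keeps the best result. Every candidate belongs to a node of $N^{R'+r'}(v)$ and does not underestimate its distance. The true optimum is matched by a node $x$ on a shortest path to its sender. So the radius has grown by $r'$.

For (b), send the labels to all copies and compute $f(N^{r'}(u))$ in the home bag of $u$. Then send the adjacency list of $u$ to each of these labels. For (c), compute the lists $f(N^r(x))$ by (b) and send them to all copies. The list $f(N^{2r}(u))$ is their union over $x\in N^r(u)$, and we finish as in (b). For $r=1$, the messages and labels travel along the edges.
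\end{proof}

\section{The Clustering Procedure}\label{sec:cluster}

In this section, $H$ is a graph on a node set $V$, and $\nu$ gives each node a positive integer weight. We construct, by two floodings, a labeling $f$ for which $\sum_u\nu(u)\lambda^f_\tau(u)$ is small.

\subsection{The Voronoi Step}

Let $a,\rho\ge1$ and $R=a+2\rho$. Take sets of \emph{sites} $A_0=V$ and $A_1,\dots,A_\ell\subseteq V$, and set $\cost=\sum_j2^j|A_j|$. For each node $v$, let $j(v)$ be the largest $j$ such that $A_j$ meets $N^R(v)$. Let $g(v)$ be the site of $A_{j(v)}$ closest to $v$, with ties broken by identifier. One flooding computes $g$, and each site only needs to know its largest index.

A node $x$ is \emph{served} if $N^a(x)$ meets some $A_j$ with $2^j\ge\nu(N^\rho(x))$. A node $u$ is \emph{good} if all nodes of $N^\rho(u)$ are served.

\begin{lemma}\label{lem:voronoi}
If $d\ge\max\{1,\nabla_R(H)\}$, then
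\[
\sum_{u\text{ good}}\nu(u)\lambda^g_\rho(u)\le 9\rho d\,\big((\ell+1)\nu(V)+\cost\big).
\]
\end{lemma}
\begin{proof}
Fix $j$, and assign each node of $N^R(A_j)$ to its closest site in $A_j$, with ties broken by identifier. The resulting \emph{cells} are disjoint. Each contains all shortest paths from its nodes to its site, so it is connected and has radius at most $R$. Let $c_j(u)$ be the number of cells that meet $N^\rho(u)$. Define
\[
U_j=\{u:\ \nu(N^\rho(x))\le2^j\text{ for all }x\in N^\rho(u)\}.
\]
If $u$ is good and $v,x\in N^\rho(u)$, then the site that serves $x$ is within distance $R$ of $v$. Hence $u\in U_{j(v)}$, and so $\lambda^g_\rho(u)\le\sum_{j:\,u\in U_j}c_j(u)$. It is therefore enough to prove, for each $j$, that
\begin{equation}\label{eq:level}
\sum_{u\in U_j}\nu(u)\,(c_j(u)-1)\le8\rho d\,\big(\nu(V)+2^j|A_j|\big).
\end{equation}

For $u\in U_j$, set $y_u=\nu(u)/2^j$. By the definition of $U_j$, every node $x$ satisfies $\sum_{u\in U_j\cap N^\rho(x)}y_u\le1$. Let $\theta=1/(4\rho)$. Independently, pick each cell with probability $\theta$ and each $u\in U_j$ with probability $\theta y_u$.

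For a picked $u$, consider the paths from $u$ of length at most $\rho$ that avoid all picked cells and the $\rho$-balls of all other picked nodes. Let $X_u$ be the union of these paths. The nonempty sets $X_u$ and the picked cells are disjoint and connected, and they have radius at most $R$. Thus they are the branch sets of a depth-$R$ minor. This minor has at most $d\theta(\sum_u y_u+|A_j|)$ edges in expectation.

Now take $u\in U_j$ and a cell $C$ that meets $N^\rho(u)$ but does not contain $u$. Let $P$ be a shortest path from $u$ to $C$ without its last node, so that $P$ has at most $\rho$ nodes. The probability that $P$ meets a picked cell, or the ball of a picked node other than $u$, is at most $2\theta\rho=1/2$. This event is independent of picking $u$ and $C$. So with probability at least $\theta^2y_u/2$, both are picked and $P\subseteq X_u$, in which case $X_u$ and $C$ are adjacent. We conclude that
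\[
\frac{\theta^2}2\sum_{u\in U_j}y_u(c_j(u)-1)\le d\theta\Big(\sum_{u\in U_j}y_u+|A_j|\Big).
\]
Multiplying by $2^{j+1}/\theta^2$ gives \eqref{eq:level}.
\end{proof}

\subsection{The Shift Step}

Let $g$ be any labeling. Let $\tau,J\ge1$ be integers, let $Q\ge2$ be a power of two, and set $\rho=2\tau(J+1)$. Each label $z$ draws $\xi(z)\in\{0,\dots,J\}$ with $\Pr[\xi(z)\ge i]=Q^{-i}$ for $0\le i\le J$. The \emph{score} of $z$ at a node $v$ is
\[
2\tau\,\xi(z)-\dist(v,g^{-1}(z)).
\]
Let $f(v)$ be the label of largest score, with ties broken by identifier. Since $g(v)$ has a nonnegative score at $v$, a flooding to depth $2\tau J$ computes $f$.

\begin{lemma}\label{lem:shift}
If the values $\xi(z)$ are $4$-wise independent, then every node $u$ satisfies
\[
\E\,\lambda^f_\tau(u)=O\big(Q^2(1+Q^{-J}\lambda^g_\rho(u))\big),
\]
where the constant is absolute.
\end{lemma}
\begin{proof}
Let $e_z=\lceil\dist(u,g^{-1}(z))/(2\tau)\rceil$. For $j\ge-1$, let $Z_j$ count the labels whose score at $u$ is at least $2\tau j$, that is, those with $\xi(z)\ge j+e_z$. Let $\mu_j=\E Z_j$ and $b=Q^{-J}\lambda^g_\rho(u)$. Only the $\lambda^g_\rho(u)$ labels with $e_z\le J+1$ can be counted. Comparing probabilities label by label gives
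\[
\mu_j\le Q\mu_{j+1}+b\quad(j\ge-1),\qquad \mu_{j+1}\le\mu_j/2\quad(j\ge0).
\]

Let $D_j=\max\{0,|Z_j-\mu_j|-\mu_j/2\}$ and $D=\max_jD_j$. We always have $\E D_j\le2\mu_j$. If $\mu_j\ge1$, then $4$-wise independence gives
\[
\E D_j\le\frac{8\,\E(Z_j-\mu_j)^4}{\mu_j^3}\le\frac{8(\mu_j+3\mu_j^2)}{\mu_j^3}\le\frac{32}{\mu_j}.
\]
Since the $\mu_j$ decrease geometrically from $j=0$ on, we get $\E D\le\sum_j\E D_j=O(1)$.

Let $i\ge0$ be the largest index with $Z_i\ge1$. A score changes by at most $1$ along an edge. Hence a label that wins at some node of $N^\tau(u)$ is within $2\tau$ of the best score at $u$, and $\lambda^f_\tau(u)\le Z_{i-1}$. From $Z_{i+1}=0$ we get $\mu_{i+1}\le2D$, and so $\mu_{i-1}\le2Q^2D+(Q+1)b$. Therefore
\[
Z_{i-1}\le D+\tfrac32\mu_{i-1}=O(Q^2(D+b)).\qedhere
\]
\end{proof}

\subsection{Combining the Steps}

\begin{lemma}\label{lem:cluster}
Let $\tau,J,Q,\rho$ be as above. Let $\ell\ge1$ be an integer with $\nu(N^\rho(x))\le2^\ell$ for all $x$, let $d\ge\max\{1,\nabla_{3\rho}(H)\}$, and suppose that $Q^J\ge64\rho d\ell^2$. Using independent coins at the nodes, two floodings to depth at most $3\rho$ produce a labeling $f$ with
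\[
\E\sum_u\nu(u)\lambda^f_\tau(u)\le C_0Q^2\,\nu(V),
\]
where $C_0$ is an absolute positive integer. The label $f(v)$ is a node of $N^{4\rho}(v)$, and it depends only on the coins in this ball.
\end{lemma}
\begin{proof}
For $1\le j\le\ell$, put $s$ into $A_j$ with probability $\min\{1,4\ell\nu(s)/2^j\}$. The expected cost is at most $(1+4\ell^2)\nu(V)$. Run the Voronoi step with $a=\rho$.

Given a node $x$, let $j=\lceil\log\nu(N^\rho(x))\rceil$. If $j=0$, then $x$ is served. Otherwise $A_j$ misses $N^\rho(x)$ with probability at most $e^{-2\ell}\le4^{-\ell}$. A $\rho$-ball has at most $2^\ell$ nodes. Thus each $u$ fails to be good with probability at most $2^{-\ell}$, and it always satisfies $\lambda^g_\rho(u)\le2^\ell$. Together with Lemma~\ref{lem:voronoi}, this gives
\[
\E\sum_u\nu(u)\lambda^g_\rho(u)\le64\rho d\ell^2\,\nu(V)\le Q^J\nu(V).
\]
Now run the shift step with fresh coins and apply Lemma~\ref{lem:shift}. The last claim holds because $3\rho+2\tau J\le4\rho$.
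\end{proof}

\section{The Randomized Algorithm}\label{sec:rand}

We first prove a statement that makes no assumption on the balls, but is allowed to discard a few nodes.

\begin{theorem}\label{thm:engine}
For all $p$ and $\delta$, there is a $\gamma_0>0$ with the following property. Let $G$ have at most $n$ nodes and satisfy $\nabla_r(G)\le(r+2)^p$ for all $r$. Let $1\le T\le B$ and $2\le B\le n^{\gamma_0}$. In $O(\log T+\log\log B)$ rounds and with $O(n)$ words, one can find a set $W$ of at most $n/B$ nodes and store a $T$-cover of $G-W$ of size $O(n)$ and width $B^{O(1)}$. The failure probability is $\exp(-n^{\Omega(1)})$.
\end{theorem}

\subsection{High-level Overview}

Set $Y=T\lceil\log B\rceil\le B^2$ and $K=B^c$. We fix constants in the order $Y_0,c,J,\gamma_0$. The first three are sufficiently large, and the last is sufficiently small. We write $\poly$ for any quantity bounded by $(T\log K)^{O(1)}$, where the exponent depends only on $p$.

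First we put all nodes of degree more than $2^{p+2}B$ into $W$. There are at most $n/(2B)$ of them. Call the remaining graph $G_1$. If $Y<Y_0$, then $T$ and the degrees of $G_1$ are bounded, and ordinary exponentiation proves the theorem.

Otherwise, we contract $G_1$ to a smaller graph $H$. We then double the radius of a cover of $H$, while keeping its balls small. Finally, we use this cover to compute a clustering of constant average overlap, and we lift it to $G$.

\subsection{The Algorithm}

\subsubsection{Contraction}

Let $t=\lfloor Y^{\zeta/(4p+2)}\rfloor$. By the choice of $Y_0$, we may assume that $t$ is large.

\begin{lemma}\label{lem:contract}
Suppose that Theorem~\ref{thm:engine} has been applied to $G_1$, with radius $t$ and with $t^{2p+1}$ in place of $B$. In $O(1)$ further rounds, we can partition $G_1$ into connected \emph{parts} of radius at most $t^2-2$ and volume $O(B^3)$, such that contracting the parts leaves $O(n/t)$ edges.
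\end{lemma}
\begin{proof}
Let $W'$ be the discarded set, and work in $G_1-W'$. For a cluster $C$, the sets of edges leaving $N^i(C)$, for $0\le i<t$, are disjoint and lie in the bag of $C$. Mark the smallest of these sets. In total this marks $O(n/t)$ edges. Once the marked edges are removed, each component lies in the home bag of its smallest node, and that bag takes charge of it.

Apply Lemma~\ref{lem:sep} to each component, with $\kappa=1$ and size bound $t^{(2p+1)/\zeta}\le\sqrt Y\le B$. Add the deleted nodes to $W'$. We still have $|W'|=O(n/t^{2p+1})$. Ball growing \cite{Awe} splits a graph with $m$ edges into connected \emph{pieces} of radius $O(t\log m)$, cutting at most $m/t$ edges. Apply it to each remaining component, and mark the cut edges. The pieces have radius $O(t\log t)$ and at most $B$ nodes.

Each piece that is adjacent to $W'$ joins one of its neighbors in $W'$. A part is either a node of $W'$ with the pieces that joined it, or a piece that is not adjacent to $W'$. Since degrees are $O(B)$, the bounds on radius and volume follow. Among the parts of the first kind there are at most $\nabla_{t^2-2}(G)\,|W'|=O(n/t)$ adjacencies. Every other adjacency comes from a marked edge.
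\end{proof}

Let $H$ be the contracted graph without its isolated nodes. Those nodes are components of $G_1$, and each becomes a cluster of the final cover. The volume of $H$ is at most some $n'=\Theta(n/t)$. A depth-$r$ minor of a depth-$k$ minor has depth at most $2rk+r+k$. Therefore
\begin{equation}\label{eq:nabla}
\nabla_r(H)\le(2t^2(r+2))^p\qquad\text{for all }r.
\end{equation}
For a node $x$ of $H$, let $\omega(x)$ be the volume of its part in $G_1$. Then $w(x)\le\omega(x)\le K$.

\subsubsection{Doubling the Radius}

Let $Q$ be the largest power of two with $Q^4\le t$, and let $M=3C_0Q^2$. Note that $M^2n'=O(n)$. For $r=1,2,4,\dots$, we delete some nodes from $H$ and maintain the following invariant.
\begin{quote}
An $r$-cover of $H$ of size at most $Mn'$ is stored, and every $r$-ball of $H$ has at most $K$ nodes.
\end{quote}
We stop at a radius $r\le\poly$ that is specified in the next step.

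\subparagraph{One phase.}
Let $f_0$ be the labeling of the current cover. Apply Lemma~\ref{lem:cluster} with $\tau=2r$, the constant $J$, and the weights
\[
\nu(x)=w(x)\,\big(M+\lambda^{f_0}_r(x)\big).
\]
These weights sum to at most $2Mn'$. The floodings have depth $O(r)$, so they take $O(1)$ rounds.

We check the hypothesis of the lemma. Here $\rho=4r(J+1)$, so balls of radius $5\rho$ have at most $K^{20(J+1)}$ nodes. We can thus take $\ell=O(J\log K)$. By \eqref{eq:nabla}, we get $64\rho d\ell^2\le(JcY)^{O(1)}$, with an exponent that depends only on $p$. Since $Q\ge2$ and $Y\le Q^{O(1)}$, a large enough constant $J$ makes this at most $Q^J$.

Let $f$ be the new labeling, and let $\Phi=\sum_u\nu(u)\lambda^f_{2r}(u)$. The lemma gives $\E\Phi\le\frac23M^2n'$. The coins of one node affect only the terms within distance $5\rho$ of it, so they change $\Phi$ by at most $K^{O(J)}$. For small $\gamma_0$, this is at most $n^{0.1}$, and also $n'\ge n^{0.9}$. By the bounded differences inequality \cite{McD}, we have $\Phi\le M^2n'$ except with probability $\exp(-n^{\Omega(1)})$. By the choice of $\nu$, this one bound implies both
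\[
\sum_uw(u)\lambda^f_{2r}(u)\le Mn'
\qquad\text{and}\qquad
\sum_u\lambda^{f_0}_r(u)\lambda^f_r(u)\le M^2n'=O(n).
\]
So Lemma~\ref{lem:prim}(c) stores the $2r$-cover of $f$ using $O(n)$ words. Its width is $K^{O(J)}\le n^{\delta/10}$.

\subparagraph{Pruning.}
Apply Lemma~\ref{lem:sep}, with $\kappa=2t^2$, to the subgraph induced by each new bag. Delete from $H$ every node that some bag selects. At most $\poly\cdot K^{-\zeta}n$ nodes are deleted. Every remaining $2r$-ball is a connected subset of a pruned bag, so it has at most $K$ nodes. This restores the invariant.

\subparagraph{The first cover.}
Initially, all $1$-balls have at most $K$ nodes. To obtain the cover for $r=1$, apply Lemma~\ref{lem:cluster} with $\tau=1$ and $\nu=w$, and use Lemma~\ref{lem:prim}(a) and (b) without a cover. The analysis is the same.

\subsubsection{The Final Clustering}

We apply Lemma~\ref{lem:cluster} once more, with $\tau=T$, $Q=2$, $\nu=\omega$, and $\ell=\lceil2\log K\rceil$. In place of $J$ we use a number $J^*$, and we write $\rho^*=2T(J^*+1)$. By \eqref{eq:nabla}, the condition $2^{J^*}\ge64\rho^*d\ell^2$ holds for some $J^*=O(\log(T\log K))$.

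We stop the doubling at the first $r\ge\rho^*$. Then $\omega(N^{\rho^*}(x))\le K^2$ for all $x$, as the lemma requires. The same concentration argument gives
\begin{equation}\label{eq:final}
\sum_x\omega(x)\lambda^f_T(x)\le4C_0\vol(G)+n=O(n).
\end{equation}

Add the parts of all deleted nodes of $H$ to $W$. Give every other node of $G$ the label of its part. Each part $x$ learns $f(N^T(x))$ by Lemma~\ref{lem:prim}(b), and sends the adjacency lists of its nodes to all these labels. By \eqref{eq:final}, this takes $O(n)$ words. Contraction does not increase distances, so each label receives a superset of its $T$-bag in $G-W$. This superset has volume $K^{O(1)}=B^{O(1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:engine}]
There are $O(\log(T\log K))=O(\log Y)$ phases. Together they add at most $\poly\cdot B^3K^{-\zeta}n$ nodes to $W$. Since $T\log K\le cB^2$ and $K=B^c$, this is at most $n/(2B)$ for large $c$.

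The recursive call has parameter $t\lceil(2p+1)\log t\rceil\le\sqrt Y$ in place of $Y$. So the rounds of all levels sum to $O(\log Y)$. The constant in the size of the output comes only from the base case and from \eqref{eq:final}, so it does not grow with the depth of the recursion. The levels work on nested induced subgraphs. They share one copy of $G$, in which each node records the level that removed it for its high degree. Hence the memory is $O(n)$ throughout. A union bound over all phases gives the failure probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: The Randomized Part}\label{sec:patch}

Let $\gamma=\gamma_0/5$ and $B=\min\{\lfloor n^\gamma\rfloor,(\Delta+1)^T\}$. All $T$-balls have at most $B$ nodes, and we may assume $B\ge2$. If $T>B$, then the $T$-balls equal the $B$-balls, so we may also assume $T\le B$. Apply Theorem~\ref{thm:engine} with radius $3T$ and with $B^5$ in place of $B$. This takes $O(\log T+\log\log\Delta)$ rounds.

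By flooding from the neighbors of $W$, each node learns its distance to $W$ if that distance is at most $3T$. Consider a node at distance more than $2T$ from $W$. Its $T$-ball, including the adjacency lists, is the same in $G$ and in $G-W$. Such nodes keep their clusters.

Every node of $N^{2T}(W)$ becomes a cluster of its own. The $T$-balls of these nodes lie in $N^{3T}(W)$, which has at most $|W|B^3\le n/B^2$ nodes. We run ordinary exponentiation up to radius $T$ on the subgraph induced by this set, and then fetch the adjacency lists. This uses $O(B^2)$ words per node, and $O(n)$ words in total.

The result is a stored $T$-cover of $G$ of size $O(n)$ and width at most $n^{\delta/10}$. \qed

\section{The Deterministic Algorithm}\label{sec:det}

In this section, $G$ excludes a fixed minor. Then all minors of $G$ have at most $d=O(1)$ times as many edges as nodes \cite{Mad}. We prove Theorem~\ref{thm:engine} for $G$ without randomness and without recursion. The argument of Section~\ref{sec:patch} then completes the proof of Theorem~\ref{thm:main}.

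We use the method of conditional expectations in its standard \mpc form \cite{CDP20}. Suppose that an objective is a sum of polynomially bounded integer terms, and that each term can be computed by some machine from a common seed of $O(\log n)$ bits. Then a seed whose objective is at most the expectation can be found in $O(1)$ rounds with linear memory.

The method does not apply directly to a doubling phase, because there the objective depends on nodes outside the stored bags. We get around this by clustering three times per phase. That raises the overlap to a large polynomial, so we first need a stronger contraction.

\subsection{Contraction and Site Selection}

\begin{lemma}\label{lem:detcontract}
For $q\ge2$, in $O(\log q)$ deterministic rounds and with $O(n)$ words, we can partition $G_1$ into connected parts of volume $O(B^3q^3)$, such that contracting the parts leaves $O(n/q)$ edges.
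\end{lemma}
\begin{proof}
Start with singletons. A part is \emph{small} if it has fewer than $q$ nodes, and it is \emph{active} if it is small and has a small neighbor. In one iteration, each active part points to a small neighbor and flips a coin, with pairwise independence. A part with tails merges into its target if the target has heads. In expectation a quarter of the active parts merge, and we fix a seed that is at least this good.

A part that is active after an iteration consists of parts that were active before it. So after $O(\log q)$ iterations, at most $n/q$ parts are active. Now merge each small inactive part into one of its neighbors, if it has any. These neighbors are not small. At most $2n/q$ non-isolated parts remain, and they span at most $2dn/q$ edges.

A part has $O(Bq^2)$ nodes when it stops being small, and the last step multiplies this by $O(Bq)$. Since degrees are $O(B)$, the volume bound follows.
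\end{proof}

\begin{lemma}\label{lem:sites}
Let $\mu$ be nonnegative integer weights on $V$, and let $\ell=O(\log n)$. For each node $x$, let $F_x\subseteq V$ be a nonempty set with $\mu(F_x)\le2^\ell$ that some machine can compute, along with its weights. In $O(1)$ deterministic rounds, we can choose sites with $\cost\le2|V|+12\ell^2\mu(V)$, such that every $F_x$ meets some $A_j$ with $2^j\ge\mu(F_x)$.
\end{lemma}
\begin{proof}
A \emph{trial} uses $O(\log n)$ bits to draw pairwise independent uniform values $\chi(s)\in\{1,\dots,2^\ell\}$. It puts $s$ into $A_j$ if $\chi(s)\le4\mu(s)2^{\ell-j}$, for each $1\le j\le\ell$. Its expected cost is at most $4\ell\mu(V)$.

Sets of weight at most $1$ are handled by $A_0=V$. For any other set $F_x$, let $j=\lceil\log\mu(F_x)\rceil$. Either some node of $F_x$ surely enters $A_j$, or at least two enter in expectation. By Chebyshev's inequality, a trial misses $F_x$ with probability at most $1/2$.

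Take the union of $3\ell$ trials, whose seeds are the nodes of a random walk on a constant-degree expander with normalized second eigenvalue at most $1/4$ in absolute value. This uses $O(\log n)$ bits, and each individual seed is uniform. Such a walk of $k$ nodes stays inside a set of density at most $1/2$ with probability at most $(3/4)^k$ \cite[Chapter~4]{Vad}. So all trials miss $F_x$ with probability at most $2^{-\ell}$. In that case, we add a node of $F_x$ to $A_j$, at a cost of at most $2^\ell$.

The total cost is bounded by a sum of one term per node and one term per set. Each term can be computed from the seed, and the expectation of the sum is at most $2|V|+12\ell^2\mu(V)$. Now fix the seed.
\end{proof}

\subsection{The Algorithm}

We define $K$, $G_1$, $H$ and $\omega$ as before, except that the parts now come from Lemma~\ref{lem:detcontract}. Let
\[
\rho^*=2T(J^*+1),\qquad\Lambda=C\rho^*\log^2K,\qquad q=\Lambda^3.
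\]
Here $C$ is a large constant, and $J^*=O(\log(T\log K))$ is chosen so that $2^{J^*}\ge\Lambda$. The graph $H$ has volume at most $n'=O(n/\Lambda^3)$. Its parts have volume at most $\poly\cdot B^3$, which is at most $K$ for large $c$. We keep the invariant of Section~\ref{sec:rand}, with $\Lambda^2$ in place of $M$.

Suppose that the invariant holds for some $r<2\rho^*$, and let $\nu$ be positive integer weights bounded by $K^{O(1)}$. Apply Lemma~\ref{lem:sites} with $\mu=\nu$, $F_x=N^\rho(x)$ and $\ell=O(\log K)$, for any $\rho\le r$. Then all nodes are served with $a=\rho$. By Lemma~\ref{lem:voronoi}, the Voronoi step gives in $O(1)$ rounds a labeling $g$ with
\begin{equation}\label{eq:det}
\sum_u\nu(u)\lambda^g_\rho(u)\le\Lambda\,\nu(V)\qquad\text{and}\qquad\dist(v,g(v))\le3\rho\ \text{ for all }v.
\end{equation}
A phase consists of three steps.

\begin{enumerate}
\item Obtain $g_1$ from \eqref{eq:det} with $\rho=r$ and $\nu=w$. Store its $r$-cover, which has size at most $\Lambda n'$. Let $\mu(s)$ be the volume of the bag with label $s$, and let $\mu(s)=0$ if there is no such bag.

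\item Let $F_x=g_1(N^r(x))$. This set can be computed in the home bag of $x$, and it lies in $N^{4r}(x)$. The bags with labels in $F_x$ cover $N^{2r}(x)$, so $\mu(F_x)\ge\vol(N^{2r}(x))$. Hence the sites that Lemma~\ref{lem:sites} chooses for $\mu$ serve every node, with respect to $\nu=w$, $\rho=2r$ and $a=4r$. Since $\mu(V)\le\Lambda n'$, Lemma~\ref{lem:voronoi} gives a labeling $g_2$ with
\[
\sum_uw(u)\lambda^{g_2}_{2r}(u)\le\Lambda^2n'.
\]

\item Compute $\lambda^{g_2}_r$ by Lemma~\ref{lem:prim}(b). Obtain $g_3$ from \eqref{eq:det} with $\rho=r$ and $\nu=w\cdot\lambda^{g_2}_r$. Then
\[
\sum_uw(u)\lambda^{g_2}_r(u)\lambda^{g_3}_r(u)\le\Lambda^3n'=O(n).
\]
Store the $r$-cover of $g_3$. Using it as the old cover in Lemma~\ref{lem:prim}(c), store the $2r$-cover of $g_2$.
\end{enumerate}

We then prune as before, now with $\kappa=O(1)$. The cover for $r=1$ comes from Step~1 alone, which needs no earlier cover in that case.

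Once $r\ge\rho^*$, obtain $g$ from \eqref{eq:det} with $\rho=\rho^*$ and $\nu=\omega$. Run the shift step with $\tau=T$, $Q=2$ and $J^*$, using $4$-wise independent shifts from an $O(\log n)$-bit seed. Since $2^{J^*}\ge\Lambda$, Lemma~\ref{lem:shift} gives
\[
\E\sum_x\omega(x)\lambda^f_T(x)=O(n).
\]
The term of $x$ depends only on the seed and on $g$ inside $N^{\rho^*}(x)$, so it can be computed in the home bag of $x$. We fix the seed, and we lift the cover to $G-W$ as in Section~\ref{sec:rand}.

The contraction and the phases take $O(\log(T\log K))$ rounds. The number of discarded nodes is bounded exactly as before. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{The Simulations}\label{sec:sim}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Store the $T$-cover, and send each input to all copies of its node. The output of a node is then determined by the contents of its home bag.
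\end{proof}

A \congest algorithm may accumulate a large state, so we cannot afford to send states between the bags. We store the messages on a few edges instead.

\begin{proof}[Proof of Corollary~\ref{cor:congest}]
Let $T_0=\min\{T,\lfloor\varepsilon\log n\rfloor\}$, where the constant $\varepsilon$ is so small that all $2T_0$-balls have at most $n^\gamma$ nodes. Store a $2T_0$-cover of size $O(n)$, together with the inputs.

For each cluster $C$, choose $i$ with $T_0\le i<2T_0$ so that the number of edges leaving $N^i(C)$ is smallest. Summed over all clusters, there are $O(n/T_0)$ such edges. The machine of $C$ keeps a transcript of all messages that enter $N^i(C)$ through them. All transcripts together take $O(Tn/T_0)=O(n)$ words.

Suppose that the transcripts are complete up to round $s$. The machine of $C$ replays the first $s$ rounds and obtains the states of all nodes in $N^i(C)$. Since $i\ge T_0$, these states determine everything that the nodes of $C$ do up to round $s+T_0$. The machine sends those of their messages that belong to some transcript. So $O(1)$ \mpc rounds extend all transcripts by $T_0$ rounds, and $\lceil T/T_0\rceil=O(1)$ repetitions suffice.
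\end{proof}

\section{The Lower Bound}\label{sec:lower}

We show that every subgraph-closed class without polynomial expansion contains expanders whose edges are subdivided almost evenly. Evenness lets one radius keep all balls small and still make all small sets expand.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For every $a\ge1$, some graph of $\cG$ has $K_h$ as a depth-$r$ minor with $r\ge1$ and $h\ge(2r)^a$. Otherwise, Theorem~\ref{thm:prs} with $l=\lceil x^{1/(2a+3)}\rceil$ would give all $x$-node graphs of $\cG$ balanced separators of size $O(x^{1-1/(2a+3)})$. By the theorem of Dvo\v r\'ak and Norin \cite{DN}, the class would then have polynomial expansion.

Let $k$ be the largest even integer that is at most $h/(6r)$. For any fixed $\varepsilon>0$, taking $a$ large makes $k$ arbitrarily large and ensures $r\le k^\varepsilon$. There is a $3$-regular graph $F$ on $k$ nodes in which every set $A$ of at most $k/2$ nodes has at least $|A|/7$ neighbors outside $A$ \cite{KW}.

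\subparagraph{Embedding $F$.}
Reserve one branch set $X_u$ of the clique minor for each node $u$ of $F$, and $3r$ branch sets for each edge. This uses at most $6kr\le h$ branch sets.

For an edge $uv$, take a path that starts at a neighbor of $X_u$ and passes through the reserved sets in order, using at most $2r+1$ nodes in each. Let $X$ be the set that contains its $3r$-th node. Cut the path at its first node in $X$, and continue inside $X$ to a neighbor of $X_v$. The resulting path has between $r$ and $5r$ nodes. Inside each $X_u$, join the three attachment points to their median in a spanning tree of depth at most $r$.

We obtain a subgraph $G\in\cG$ that is a subdivision of $F$, in which every edge of $F$ has become a path of length between $r$ and $10r$. Its number of nodes satisfies $k\le n\le16k^{1+\varepsilon}$.

\subparagraph{Counting.}
Let $j=\lfloor(\gamma/2)\log k\rfloor$ and $T=rj$. A $T$-ball has $O(r2^j)=O(k^{\varepsilon+\gamma/2})$ nodes. This is at most $n^\gamma$ if $\varepsilon<\gamma/2$ and $k$ is large.

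Let $S$ be a member of the family. If $(1+\varepsilon)\delta<1$ and $k$ is large, then $|S|\le n^\delta\le k/2$. Let $A_S$ be the set of nodes of $F$ whose $T$-ball in $G$ lies in $S$. Then $S$ contains every node of $F$ whose distance in $F$ from $A_S$ is at most $\lfloor j/10\rfloor$. By expansion, $|S|\ge(8/7)^{\lfloor j/10\rfloor}|A_S|$. The sets $A_S$ cover $F$, and so
\[
\sum_S|S|\ge(8/7)^{\lfloor j/10\rfloor}k=\Omega(k^{1+2\beta}),\qquad\text{where }\beta=\frac{\gamma}{40}\log\frac87.
\]
For small $\varepsilon$ and large $k$, this is at least $n^{1+\beta}$.
\end{proof}

\end{document}
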